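# One Comparison per Prompt: Bounded Lifetime Regret for Personalized Alignment with a Consistent Linear User

Claude

*Autonomous unpublished manuscript*

## Abstract

We study personalized alignment over an unending sequence of prompts from one user. Each prompt brings a new, possibly adversarial, finite pool of responses with bounded features in $\mathbb R^d$. The system serves one response and may ask the user to compare any two responses in the pool. Only the served response incurs regret. For a user who answers consistently with a fixed linear utility of norm at most one, we show that one comparison per prompt gives expected total regret $O(d\log d)$, whatever the number of prompts and the pool sizes. This is optimal up to the factor $\log d$. The key idea is to check pairs whose order the system already believes it knows, and to tilt a log-concave belief when a check fails. The method runs in polynomial time per prompt, with an arbitrarily small probability of sampling failure. For a Bradley–Terry–Luce user with known scale $S$ and known horizon $T$, a variant has regret $\widetilde O(d+(d\sqrt T+d^4)/S)$.

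## 1 Introduction

A generative model can produce many acceptable responses to a prompt, and users disagree about which is best. Pădurean et al. [1] select a response by asking the user for a few pairwise comparisons. Their method, UserAlign, performs well empirically because it treats the answers as consistent. Their guarantees concern a variant that does not use consistency, cover one prompt, and grow quadratically with the pool size. They leave the reuse of answers across prompts to future work. This leads to our question: *If a consistent user answers only one comparison per prompt, how much utility must be lost over the whole interaction?*

Neither obvious approach settles it. Solving each prompt separately can take order $d$ comparisons per prompt. Comparing the predicted best response with a random challenger may expose an error only once in $K$ attempts, where the pool size $K$ is unbounded. Moreover, the system cannot design its own queries, and each pool disappears after one bit of feedback.

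We introduce TiltAlign, whose regret over all prompts is within a logarithmic factor of the regret needed for a single repeated prompt. Throughout, utilities are linear and bounded, and the compared responses are not charged to the regret. Our contributions are:

- For a consistent user, we prove expected total regret $O(d\log d)$ with one comparison per prompt, and $O(d\log d/q)$ with $q$ comparisons. (Section 4.1)
- For the noisy user model of [1], with known scale $S$ and horizon $T$, we prove regret $\widetilde O(d+(d\sqrt T+d^4)/S)$. (Section 4.2)
- We prove lower bounds $\Omega(d/q)$ for integers $1\le q\le(d-1)/6$, and $\Omega(d\sqrt T/S)$ for noisy users when $S\sqrt T\ge d$. (Section 5)

## 2 Related Work

**Table 1.** Guarantees for linear utilities. Here $\kappa$ can be exponential in $S$, and $k$ is the conic dimension of the pool.

| Work | Feedback | Pools | Guarantee |
|---|---|---|---|
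| [1] | Noisy comparisons | One | $\widetilde O(K^2\kappa d/\epsilon^2)$ queries for error $\epsilon$ |
| [3] | Consistent comparisons | One | $O(k\log k\log K)$ queries for the optimum |
| [5–8] | Best item of each pool | Any sequence | $\Theta(\sqrt d)$ optimal regret |
| [5] | An item no worse than two shown | Any sequence | $O(Kd\log T)$ regret |
| **TiltAlign** | **One consistent comparison** | **Any sequence** | $O(d\log d)$ **regret** |

For a single pool, Kane et al. [2] showed that sorting a small set of points determines many other answers. Cohen-Addad et al. [3] used this to obtain short certificates of optimality and query-efficient optimization. These methods make many comparisons within one pool. Our Lemma 1 is a quantitative version of their certificates, built with the standard determinant-doubling argument [9].

For changing pools, the closest work is contextual recommendation [5], also called online inverse linear optimization. Horizon-free regret $O(d)$ [6] and the optimal rate $\Theta(\sqrt d)$ [7, 8] were obtained recently, but the user must reveal the best item of every pool. With weaker feedback, the reduction in [5] loses a factor $K$. Contextual dueling bandits [10, 11] typically use noisy comparisons, charge for the compared items, and have regret of order $\sqrt T$. As in [1] and in decoupled bandits [12], we separate queries from outputs, so the dueling-bandit bounds are not directly comparable with ours.

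Our method also builds on centroid cutting planes [13], log-concave density updates in contextual search [14], and multiscale potentials [15]. The new ingredients are a query distribution matched to the strength of the update, and a rule that combines resolutions through comparisons.

## 3 Problem Formulation

**System-user interaction.** Let $d\ge2$ and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. We identify a response with its feature vector $y$. Its utility is $\langle\theta^\star,y\rangle$ for a fixed unknown $\theta^\star\in\mathbb B$. In round $t=1,2,\dots$:

1. The system receives a finite nonempty pool $\mathcal Y_t\subset\mathbb R^d$ of diameter at most $1$.
2. It may ask the user to compare two responses in $\mathcal Y_t$.
3. It serves a response $\widehat y_t\in\mathcal Y_t$ and receives no other feedback.

The pool may depend on $\theta^\star$ and on the entire past, but not on the system's future random choices.

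**Users.** A *consistent* user chooses the response of larger utility and breaks ties arbitrarily. A *Bradley–Terry–Luce (BTL) user with scale* $S\ge1$ chooses $y$ over $y'$ with conditional probability $\mu(S\langle\theta^\star,y-y'\rangle)$, where $\mu(a)=1/(1+e^{-a})$. This is the model of [1], with utilities divided by the known norm bound $S$.

**Objective.** The regret of $y\in\mathcal Y_t$ is $r_t(y)=\max_{y'\in\mathcal Y_t}\langle\theta^\star,y'-y\rangle\in[0,1]$. We minimize the expectation of $R_T=\sum_{t\le T}r_t(\widehat y_t)$, allowing $T=\infty$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 4 Methodology

TiltAlign runs copies of one learner, called *levels*, at different resolutions. Algorithm 1 describes a level, and Algorithm 2 combines them.

**Preliminaries.** A *belief* is a log-concave distribution $P$ on $\mathbb B$. Write $\sigma(z)$ for the standard deviation of $\langle\theta,z\rangle$ under $P$, and $\|z\|_A=(z^\top Az)^{1/2}$. Moment estimates $(m,A)$ are *valid* if $m\in\mathbb B$ and, for all $z$,

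$$|\langle m-\mathbb E_P\theta,z\rangle|\le\sigma(z)/200,\qquad \sigma(z)\le\|z\|_A\le2\sigma(z).\tag{1}$$

The exact mean and covariance are valid. Our bounds hold for any valid estimates, and Appendix A explains how to compute them.

### 4.1 TiltAlign for Consistent Users

**Skeleton.** Given an ordered list of responses and $\eta\in(0,1]$, keep the first response as $x_0$ and set $H_0=\eta^2I$. Scan the rest in order. If $x_i$ is the last response kept and the current response $y$ satisfies $\|x_i-y\|_{H_i^{-1}}>1$, set

$$x_{i+1}=y,\qquad z_{i+1}=x_i-x_{i+1},\qquad H_{i+1}=H_i+z_{i+1}z_{i+1}^\top.$$

Otherwise skip $y$. The resulting list $x_0,\dots,x_N$ is the *$\eta$-skeleton*.

**Edges.** An *edge* is an ordered pair $(y,y')$ with $\langle m,y-y'\rangle\ge0$, which we denote by its difference $z=y-y'$. Its *gap*, *scale* and *violation* are

$$g(z)=\langle m,z\rangle,\qquad s(z)=\max\{\|z\|_A,\,100g(z)\},\qquad v(z)=\max\{0,-\langle\theta^\star,z\rangle\}.$$

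The violation is used only in the analysis. An edge is *settled* if $s(z)\le\eta$. An unsettled edge is *open* if $s(z)=\|z\|_A$, and *predicted* otherwise. Informally, the belief regards a settled edge as a tie, is unsure about an open edge, and is confident about a predicted edge.

Set $\alpha=10^{-6}$ and $h(u)=\min\{u,3u\}=2u-|u|$.

> **Algorithm 1: A level with resolution $\eta$**
>
> Maintain a belief $P$, initially uniform on $\mathbb B$, and valid estimates $(m,A)$.
>
> **Respond**$(\mathcal Y,y')$, where $y'\in\mathcal Y$ is a *proposal*:
> 1. Sort $\mathcal Y$ by decreasing $\langle m,y\rangle$ and compute its $\eta$-skeleton $x_0,\dots,x_N$.
> 2. Let $E$ consist of the edges $(x_{i-1},x_i)$ and the edge $(x_0,y')$.
> 3. Return $y'$ if $(x_0,y')$ is settled, and $x_0$ otherwise.
>
> **Ask:**
> 1. If $E$ has an open edge, let $z$ be one. Otherwise draw $z\in E$ with probability proportional to $g(z)+1/|E|$.
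> 2. Have the user compare the endpoints of $z$. Let $y^+$ be the winner and $y^-$ the loser.
> 3. If $z$ is open, or if $z$ is predicted and its second endpoint won, update
> $$P(d\theta)\ \leftarrow\ \frac1Z\exp\!\Big(\alpha\,h\Big(\frac{\langle\theta,y^+-y^-\rangle}{s(z)}\Big)\Big)P(d\theta),\tag{2}$$
> where $Z$ normalizes the distribution.

Since $h$ is concave, the belief stays log-concave.

Unlike a version-space cut, update (2) rewards a parameter in proportion to the margin by which it explains the answer. Suppose no edge is open. A predicted edge is then checked with probability at least of order $g(z)$. If it is violated, the check raises the log-density at $\theta^\star$ by at least order $v(z)/g(z)$. The gap cancels, so the expected progress controls the total violation, however the violations are distributed among the edges.

A single level stops improving at its resolution. We therefore let finer levels propose responses to coarser ones. A coarse level accepts a proposal only if it regards it as tied with its own choice. If it rejects a better proposal, the edge $(x_0,y')$ can expose that error.

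> **Algorithm 2: TiltAlign**
>
> Level $j$ starts in round $j$ and has resolution $\eta_j=d^{-4}4^{-j}$. In round $t$:
> 1. Choose any $y^{(t+1)}\in\mathcal Y_t$.
> 2. For $j=t,\dots,1$, let $y^{(j)}$ be the output of Respond$(\mathcal Y_t,y^{(j+1)})$ at level $j$.
> 3. Select level $j\le t$ with probability $p_j=1/(j(j+1))$ and run its Ask. With the remaining probability, ask nothing.
> 4. Serve $\widehat y_t=y^{(1)}$.

**Theoretical Analysis.** Proofs are in Appendix B. We analyze one level under a weaker assumption that will also cover noise. A user is *$\eta$-consistent* if, whenever two utilities differ, the better response wins with conditional probability at least $1/2$, and it always wins when they differ by more than $\eta/1200$.

**Proposition 1.** *Run a level with resolution $\eta\in(0,1]$ on arbitrary pools and proposals, with an $\eta$-consistent user. Suppose that after each call of Respond, it runs Ask with conditional probability at least $p$. Let $\Lambda=d\log(2d/\eta)$, let $y_t'$ and $y_t$ be its proposal and output, and let $V_t$ be the sum of $v(z)$ over its unsettled edges. Then:*

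*(a) $r_t(y_t)\le2\min\{1,V_t\}+C\Lambda^2\eta$.*

*(b) If $V_t=0$, then $r_t(y_t)\le r_t(y'_t)$.*

*(c) $\mathbb E\sum_t\min\{1,V_t\}\le C\Lambda/p$ and $\mathbb E\,|\{t:V_t>0\}|\le C\Lambda^2/p$.*

Combining the levels gives our main result.

**Theorem 1.** *For every $\theta^\star\in\mathbb B$, every consistent user, and every adaptive sequence of finite pools of diameter at most $1$, TiltAlign asks at most one comparison per prompt and satisfies*

$$\mathbb E R_\infty\le C\,d\log d.$$

*Moreover, for every $\epsilon\in(0,1)$, the expected number of prompts with $r_t(\widehat y_t)>\epsilon$ is at most $C(d\log d)^2\log^5(2/\epsilon)$.*

**Corollary 1.** *In the setting of Theorem 1, expected total regret $Cd\log d/q$ is achievable with $q$ comparisons per prompt, for every integer $q\ge1$. For $q\in(0,1)$, the same bound is achievable while asking one comparison with probability at most $q$ per prompt.*

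### 4.2 TiltAlign for Noisy Users

A BTL user is almost consistent on utility differences well above $1/S$. We therefore keep one level at roughly that resolution and replace the finer levels by a statistical estimator. The construction is given with the proof.

**Theorem 2.** *For a BTL user with known scale $S\ge1$ and known horizon $T$, there is an algorithm that asks at most one comparison per prompt and satisfies, for every $\theta^\star\in\mathbb B$ and every adaptive sequence of finite pools of diameter at most $1$,*

$$\mathbb E R_T\le C\Big(d\log(2dS)+\frac{d\sqrt{T\ell}+d^4\ell^5}{S}\Big),\qquad \ell=\log(2dST).$$

## 5 Lower Bounds

The following bounds hold even if the same pool is presented in every round.

**Theorem 3.** *(a) Let $q$ be an integer with $1\le q\le(d-1)/6$, and let $T\ge d$. For either a consistent or a BTL user, every algorithm with $q$ comparisons per prompt has $\mathbb ER_T\ge(d-1)/(120q)$ on some instance.*

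*(b) For a BTL user with $S\sqrt T\ge d$, every algorithm with one comparison per prompt has $\mathbb ER_T\ge d\sqrt T/(4S)$ on some instance.*

For a consistent user, the optimal total regret is therefore $d/q$ up to a factor $O(\log d)$, throughout the range in (a). For a BTL user, one comparison per prompt, $d\ge7$ and $T\ge d^6$, it is $d+d\sqrt T/S$ up to logarithmic factors.

## 6 Concluding Discussions

For a consistent linear user, one comparison per prompt bounds the expected lifetime regret by $O(d\log d)$. Changing the pools adversarially costs at most a factor $O(\log d)$ over repeating the hardest single pool.

Several limitations remain. First, we do not know whether that factor is necessary, or whether the number of $\epsilon$-suboptimal responses can be reduced to $d\,\mathrm{polylog}(d/\epsilon)$. Second, the compared responses may be poor, so our bounds do not apply when the user must keep one of them. Third, the utility is linear and does not drift. Finally, the constants are chosen for the proofs, and we have not evaluated the method empirically.

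## Appendix A: Computational Efficiency

We count real arithmetic operations. Apart from the moment estimates, TiltAlign needs only sorting and linear algebra. The normalizer $Z$ is never computed.

A log-concave density on $\mathbb B$ whose logarithm is $L$-Lipschitz can be sampled to total variation error $\delta'$ in time polynomial in $d$, $\log(2+L)$ and $\log(1/\delta')$, given its values up to a constant factor [16]. In round $t$, every level has $L\le td^44^t$. By the tail bound (F2) below, $\mathrm{poly}(d,\log(1/\delta'))$ samples suffice for the sample mean and twice the sample covariance to satisfy (1) with probability $1-\delta'$.

Allow failure probability $\delta/(2t^3)$ for each of the $t$ levels in round $t$. Round $t$ then takes time $\mathrm{poly}(d,|\mathcal Y_t|,t,\log(1/\delta))$, and the event $\mathcal G$ that all estimates are valid has probability at least $1-\delta$. On $\mathcal G$, the run coincides with one in which invalid estimates are replaced by exact moments. Theorem 1 gives $\mathbb E[R_\infty\mathbf 1_{\mathcal G}]\le Cd\log d$, and hence $\mathbb ER_T\le Cd\log d+\delta T$.

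## Appendix B: Proofs

Linear images of log-concave distributions are log-concave. We use three facts about a real log-concave variable $X$ with standard deviation $\sigma>0$ [4, Section 5]:

- **(F1)** Its density is at most $1/\sigma$. Consequently, $\mathbb E|X|\ge\int_0^{\sigma/2}(1-2a/\sigma)\,da=\sigma/4$.
- **(F2)** $\mathbb P[|X-\mathbb EX|>a\sigma]\le e^{1-a}$ for all $a\ge0$.
- **(F3)** $\mathbb P[X\ge\mathbb EX]\ge1/e$.

**Proof Sketch of Proposition 1.** The proof has three steps.

- Lemma 1 bounds regret by the total violation along a short skeleton.
- Lemma 2 shows that every update has $Z$ bounded away from $1$, which makes the density at $\theta^\star$ grow.
- Lemma 3 bounds the total growth and shows that settled edges are nearly tied under $\theta^\star$.

**Lemma 1.** *For any list of diameter at most $1$, the $\eta$-skeleton has $N\le16\Lambda$ edges, where $\Lambda=d\log(2d/\eta)$. Every $y$ in the list satisfies*

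$$\langle\theta^\star,y-x_0\rangle\le\eta+2\sum_{k=1}^Nv(z_k).$$

**Proof of Lemma 1.** Each new edge multiplies the determinant by $1+\|z_{i+1}\|^2_{H_i^{-1}}>2$. Also $\operatorname{tr}H_N\le d\eta^2+N$, so $2^N\le(1+N/(d\eta^2))^d$. Since $\log(1+a)\le1+a/2$ and $d\le\Lambda$,

$$N\log2\le2d\log(1/\eta)+d\log(1+N/d)\le3\Lambda+N/2.$$

This gives $N\le16\Lambda$.

Let $x_i$ be the last kept response at or before $y$. Then $\|y-x_i\|_{H_i^{-1}}\le1$, so

$$\langle\theta^\star,y-x_i\rangle\le\|\theta^\star\|_{H_i}\le\eta+\sum_{k\le i}|\langle\theta^\star,z_k\rangle|.$$

Add $\langle\theta^\star,x_i-x_0\rangle=-\sum_{k\le i}\langle\theta^\star,z_k\rangle$ and use $|a|-a=2\max\{0,-a\}$. ∎

**Lemma 2.** *Every update (2) has $Z\le e^{-\alpha/200}$.*

**Proof of Lemma 2.** For $\theta\sim P$, write $\langle\theta,y^+-y^-\rangle/s(z)=\bar u+\xi$, where $\bar u$ is constant and $\xi$ is centered. The variable $\xi$ is log-concave with standard deviation at most $1$. There are two cases.

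- If $z$ is open, (1) gives $\bar u\le b:=3/200$, and $\xi$ has standard deviation at least $1/2$. By (F1), $\mathbb Eh(b+\xi)\le2b-1/8\le-1/100$.
- If $z$ is predicted, then $y^+-y^-=-z$ and $s(z)=100g(z)$. Thus (1) gives $\bar u\le b:=-1/200$, and $\mathbb Eh(b+\xi)\le2b=-1/100$.

Put $u=b+\xi$. As $h$ is increasing, $Z\le\mathbb Ee^{\alpha h(u)}$. By (F2), $|u|$ is stochastically dominated by $2+X$, where $X$ is standard exponential. Hence

$$\mathbb E[u^2e^{|u|/2}]\le e\int_0^\infty(2+a)^2e^{-a/2}\,da=40e.$$

Using $e^a\le1+a+a^2e^{|a|}$ and $|h(u)|\le3|u|$, we obtain

$$Z\le1-\alpha/100+360e\,\alpha^2\le1-\alpha/200.\qquad∎$$

Let $f$ be the density of $P$ with respect to the uniform probability measure on $\mathbb B$, and define the potential $G=\log f(\theta^\star)$. Initially $G=0$.

**Lemma 3.** *For an $\eta$-consistent user, the following hold throughout every run.*

*(i) Each update increases $G$ by at least $\alpha/400$. If the better response won, the increase is at least $\alpha\big(|\langle\theta^\star,z\rangle|/s(z)+1/200\big)$.*

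*(ii) $G\le C\Lambda$.*

*(iii) Every settled edge satisfies $|\langle\theta^\star,z\rangle|\le C\Lambda\eta$.*

**Proof of Lemma 3.** Let $u^\star=\langle\theta^\star,y^+-y^-\rangle/s(z)$. By Lemma 2, an update increases $G$ by at least $\alpha(h(u^\star)+1/200)$. If $u^\star\ge0$, then $h(u^\star)=u^\star$. Otherwise, $\eta$-consistency and $s(z)>\eta$ give $u^\star\ge-1/1200$, so $h(u^\star)\ge-1/400$. This proves (i).

After $n$ updates, $\log f$ is $(n/\eta)$-Lipschitz on $\mathbb B$. Let $\gamma=\eta/(2n+2)$ and $U=(1-\gamma)\theta^\star+\gamma\mathbb B\subseteq\mathbb B$. This set has uniform measure $\gamma^d$, and its points lie within $\eta/(n+1)$ of $\theta^\star$. Therefore

$$1\ge P(U)\ge e^{G-D},\qquad\text{where } D=1+d\log\frac{2n+2}{\eta}=1+\Lambda+d\log\frac{n+1}{d}.\tag{3}$$

Apply $\log a\le\beta a+\log(1/\beta)$ with $\beta=\alpha/800$. Since $G\ge2\beta n$ by (i), we get $D\le G/2+C\Lambda$. Together with $G\le D$, this yields $G\le D\le C\Lambda$ and proves (ii).

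For (iii), we may assume $z\ne0$. A settled edge has $\sigma(z)\le\eta$ and $|\mathbb E_P\langle\theta,z\rangle|\le\eta$. Suppose $|\langle\theta^\star,z\rangle|>(a+2)\eta$ for some $a\ge0$. Then $\langle\theta,z\rangle$ differs from its mean by more than $a\sigma(z)$ throughout $U$, so (F2) gives $P(U)\le e^{1-a}$. By (3) and $G\ge0$, we also have $P(U)\ge e^{-C\Lambda}$. Thus $a\le1+C\Lambda$. ∎

**Full Proof of Proposition 1.** (a) By Lemma 1 and Lemma 3(iii), the settled edges have total violation at most $C\Lambda^2\eta$. Lemma 1 then gives $r_t(x_0)\le2V_t+C\Lambda^2\eta$. If the proposal is returned, its edge is settled, which adds at most $C\Lambda\eta$. Since $r_t\le1$, we may replace $V_t$ by $\min\{1,V_t\}$.

(b) If the proposal is returned, there is nothing to prove. Otherwise $(x_0,y_t')$ is unsettled. Its violation is zero, so $x_0$ is at least as good as $y_t'$.

(c) Condition on the history through Respond and on the level running Ask. If an open edge exists, $G$ increases by at least $\alpha/400$.

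Otherwise every unsettled edge is predicted. The skeleton gaps telescope to at most $1$, and the proposal edge has gap at most $1$. Each edge is therefore drawn with probability at least $(g(z)+1/|E|)/3$. If it is unsettled and $v(z)>0$, its second endpoint wins with probability at least $1/2$. Since $G$ never decreases, Lemma 3(i) bounds the expected increase from below by

$$\sum_{\substack{z\text{ unsettled}\\v(z)>0}}\frac\alpha6\Big(g(z)+\frac1{|E|}\Big)\Big(\frac{v(z)}{100g(z)}+\frac1{200}\Big)\ \ge\ \frac{\alpha V_t}{600}+\frac{\alpha\mathbf 1[V_t>0]}{1200|E|}.$$

We have $|E|\le17\Lambda$. In both cases, conditional on the history through Respond, the expected increase of $G$ is thus at least

$$cp\,\big(\min\{1,V_t\}+\mathbf 1[V_t>0]/\Lambda\big).$$

Sum over rounds and apply Lemma 3(ii). Monotone convergence covers the infinite horizon. ∎

**Proof of Theorem 1.** A consistent user is $\eta_j$-consistent for every $j$. Let $\Lambda_j$ and $V_{j,t}$ be the quantities of Proposition 1 for level $j$. Let $\rho_j=C\Lambda_j^2\eta_j$ be the error term in part (a), and let $F_j=\mathbb E|\{t:V_{j,t}>0\}|$. Since $\Lambda_j\le Cjd\log d$, the definition of $\rho_j$ and part (c) give

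$$\rho_j\le Cj^24^{-j}d^{-2}\log^2d,\qquad F_j\le Cj^4d^2\log^2d.\tag{4}$$

In round $t$, let $j$ be the smallest level with $V_{j,t}>0$.

- If $j=1$, part (a) gives $r_t(\widehat y_t)\le2\min\{1,V_{1,t}\}+\rho_1$.
- If $j\ge2$, parts (b) and (a) give $r_t(\widehat y_t)\le r_t(y^{(j-1)})\le\rho_{j-1}$.
- If no such level exists, the same argument gives $r_t(\widehat y_t)\le\rho_t$.

Summing over rounds and using (4),

$$\mathbb ER_\infty\le C\Lambda_1+\rho_1F_1+\sum_{j\ge2}\rho_{j-1}F_j+\sum_{t\ge1}\rho_t\le Cd\log d+C\log^4d\sum_{j\ge1}j^64^{-j}\le Cd\log d.$$

For the second claim, (4) gives $\rho_j\le C2^{-j}$. Choose $J\le C\log(2/\epsilon)$ such that $\rho_j\le\epsilon$ for all $j\ge J$. A round $t\ge J$ with regret above $\epsilon$ must have $V_{j,t}>0$ for some $j\le J$. The expected number of rounds with regret above $\epsilon$ is therefore at most $J+\sum_{j\le J}F_j\le C(d\log d)^2J^5$. ∎

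**Proof of Corollary 1.** For integer $q$, present each pool to TiltAlign $q$ times and serve one of the $q$ outputs uniformly at random. This divides the bound of Theorem 1 by $q$. For $q<1$, replace each $p_j$ by $qp_j$ in the algorithm and its proof. ∎

**Proof of Theorem 2.** *Construction.* The estimator maintains a belief $Q$, initially uniform on $\mathbb B$. After each of its own queries, it multiplies $Q$ by $\mu(S\langle\theta,y^+-y^-\rangle)^{1/2}$ and normalizes. This preserves log-concavity. Let $m$ be a valid estimate of the mean of $Q$.

In each round, the estimator sorts the pool by decreasing $\langle m,y\rangle$ and proposes the first response $y_t'$. It marks $y'_t$, scans the list, and marks each response whose predicted utility is more than $1/S$ below that of the last marked one. Let $\bar y$ be the last marked response at or before $y$, and let $\mathcal Z=\{y-\bar y:y\in\mathcal Y_t\}$. The estimator prepares two kinds of query:

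- A uniformly random edge of the $1/(ST)$-skeleton of the marked responses. This skeleton has at most $16d\ell$ edges.
- A pair drawn from a distribution $\lambda$ on $\mathcal Z$ such that $\max_{z\in\mathcal Z}\langle w,z\rangle^2\le d\,\mathbb E_\lambda\langle w,z\rangle^2$ for all $w$. Such a distribution exists by the Kiefer–Wolfowitz theorem [18].

The proposal goes to one level with resolution $\eta=2400\log(2T)/S$, whose output is served. The level runs Ask with probability $1/2$. Each kind of estimator query is made with probability $1/4$, if one exists. When $\eta>1$, we omit the level and serve the proposal.

*Estimation error.* We use the standard argument for tempered posteriors [17]. Let $\pi_\theta(z)=\mu(S\langle\theta,z\rangle)$. Let $W_t$ be the average, over uniform $\theta\in\mathbb B$, of the square root of the likelihood ratio of $\theta$ to $\theta^\star$ on the estimator's answers through round $t$.

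The function $\log\mu$ is $1$-Lipschitz. Restricting the average to $(1-\gamma)\theta^\star+\gamma\mathbb B$ with $\gamma=1/(ST)$ therefore gives $W_T\ge(ST)^{-d}/e$.

For $a,b\in[0,1]$, we have $\sqrt{ab}+\sqrt{(1-a)(1-b)}\le1-(a-b)^2/2$. Hence, conditional on the past and on an estimator query $z$,

$$\mathbb E\log\frac{W_t}{W_{t-1}}\le\mathbb E\frac{W_t}{W_{t-1}}-1\le-\tfrac12\mathbb E_{\theta\sim Q}\big(\pi_\theta(z)-\pi_{\theta^\star}(z)\big)^2.$$

By (1), (F1) and (F3), $\langle\theta,z\rangle$ lies weakly on each side of $\langle m,z\rangle$ with probability at least $1/e-1/200>1/3$. Using the side away from $\langle\theta^\star,z\rangle$ and summing over estimator queries gives

$$\mathbb E\sum\big(\pi_m(z)-\pi_{\theta^\star}(z)\big)^2\le6\big(1+d\log(ST)\big)\le Cd\ell.\tag{5}$$

*Regret of the proposals.* Put $M_t=S\max_{z\in\mathcal Z}|\langle\theta^\star-m,z\rangle|$. Every $z\in\mathcal Z$ has $|S\langle m,z\rangle|\le1$, so its term in (5) is at least $c\min\{1,S^2\langle\theta^\star-m,z\rangle^2\}$. For $|a|\le M_t$, we have $\min\{1,a^2\}\ge a^2/\max\{1,M_t^2\}$. The $\lambda$-average of the term is thus at least $c\min\{1,M_t^2\}/d$, and

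$$\mathbb E\sum_t\min\{1,M_t^2\}\le Cd^2\ell.\tag{6}$$

A violated edge of the estimator's skeleton has $S\langle m,z\rangle>1$ and $\langle\theta^\star,z\rangle<0$, so its term in (5) is at least $c$. Call a round *exceptional* if such an edge exists or if $M_t>1$. By (5) and (6), the expected number of exceptional rounds is at most $Cd^2\ell^2$.

In any other round, Lemma 1 gives $\langle\theta^\star,\bar y-y_t'\rangle\le1/(ST)$ for all $y$. Since $\langle m,y-\bar y\rangle\le0$, we also have $\langle\theta^\star,y-\bar y\rangle\le M_t/S$. By Cauchy–Schwarz and (6),

$$\mathbb E\sum_{t\text{ not exceptional}}r_t(y_t')\le Cd\sqrt{T\ell}/S.\tag{7}$$

If $\eta>1$, each exceptional round costs at most $1<\eta\le C\ell/S$, and the theorem follows.

*Adding the level.* Suppose $\eta\le1$. On a utility difference above $\eta/1200$, the user errs with probability at most $e^{-S\eta/1200}=(2T)^{-2}$. Correct all such errors on the level's queries. This changes the run with probability at most $1/T$, and hence the expected regret by at most $1$. In the corrected run, the level faces an $\eta$-consistent user, while the estimator still receives BTL answers. Both analyses therefore apply.

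Here $\Lambda\le d\log(2dS)$, and the error term in Proposition 1(a) is $\rho\le Cd^2\ell^3/S$. A round that is exceptional or has $V_t>0$ costs at most $2\min\{1,V_t\}+\rho$. Every other round costs at most $r_t(y_t')$. Proposition 1(c) and (7) give

$$\mathbb ER_T\le1+C\Lambda+C\rho(\Lambda^2+d^2\ell^2)+Cd\sqrt{T\ell}/S,$$

which implies the stated bound. ∎

**Proof of Theorem 3.** (a) We hide one good response in a known ranking, in the spirit of the margin lower bound of [2]. Let $K=d-1$ and let $b_0,\dots,b_K$ be an orthonormal basis. The pool consists of $y_i=(b_i+(i/K)b_0)/2$ for $1\le i\le K$, and has diameter at most $1$. Draw $I$ uniformly from $\{1,\dots,K\}$ and set $\theta^\star=(b_0+2b_I)/\sqrt5$. Every response other than $y_I$ has regret at least $1/(2\sqrt5)>1/5$.

Couple the run with a reference run under the parameter $b_0/\sqrt5$, independent of $I$. The two runs agree until $y_I$ is compared. In its first $T_0=\lfloor K/(6q)\rfloor$ rounds, the reference run compares or serves at most $3qT_0\le K/2$ responses. With probability at least $1/2$, none of them is $y_I$. Hence $\mathbb ER_T\ge T_0/10\ge K/(120q)$, and some value of $I$ attains this bound.

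(b) We use Assouad's method. Take the pool $\{\pm1/(2\sqrt d)\}^d$ and $\theta^\star=\Delta\omega$, where $\omega$ is uniform on $\{\pm1\}^d$ and $\Delta=\sqrt{d/T}/S$. Then $\|\theta^\star\|_2=d/(S\sqrt T)\le1$.

Flipping $\omega_i$ changes the argument of $\mu$ in any comparison by at most $2S\Delta/\sqrt d=2/\sqrt T$. The Kullback–Leibler divergence between Bernoulli laws with means $\mu(a)$ and $\mu(b)$ is at most $(a-b)^2/8$. The divergence between the two transcripts is thus at most $1/2$, and Pinsker's inequality bounds their total variation distance by $1/2$.

Each coordinate of each served response therefore has the wrong sign with probability at least $1/4$. A wrong sign costs $\Delta/\sqrt d$, so $\mathbb ER_T\ge T\Delta\sqrt d/4=d\sqrt T/(4S)$. Some value of $\omega$ attains this bound. ∎
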